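# A short proof of the linearization theorem for in-sample forecasting with a calendar effect

Claude

*Autonomous unpublished manuscript*

Mammen, Martínez-Miranda, Nielsen and Vogt (2021) estimate a density $f_1(x)f_2(y)f_3(x+y)$ on a slightly trimmed triangle or trapezium by matching three marginals of a pilot estimator. The factors are bounded away from zero and infinity, and $f_3$ is constant on a known final interval. Their main theorem says that, if the pilot has uniform error $O_p(\varepsilon_n)$ with $\varepsilon_n\to0$, the estimator exists with probability tending to one and lies within $O_p(\varepsilon_n^2+n^{-1/2})$ of its linearization. We prove this from two difference identities, one orthogonal projection and one contraction. For a twice continuously differentiable density and a local linear pilot with bandwidths of order $n^{-1/5}$, we also derive their normal limits and uniform rates, with one necessary correction. On the triangle, the stated uniform rate for the calendar effect fails near the origin unless the known interval is all of $[0,1]$. We prove a weighted bound in its place.

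**Keywords:** backfitting, chain ladder, structured density, projection.
**JEL classifications:** C14, C53.

## 1 Introduction

The chain ladder predicts future insurance claims from a triangle of past ones. In its continuous form (Martínez-Miranda et al., 2013; Mammen et al., 2015), a claim is a point $(X,Y)$, where $X$ is the accident time and $Y$ the reporting delay. A product density is fitted to the points with $X+Y\le1$. Mammen, Martínez-Miranda, Nielsen and Vogt (2021), henceforth MMNV, add a factor for the reporting date:
$$f(x,y)=f_1(x)f_2(y)f_3(x+y).\tag{1.1}$$
Their estimator solves a system of nonlinear integral equations. Their main result, Theorem 1, shows that a solution exists and is uniformly close to the solution of a linear system. Their Theorems 2 and 3, on uniform rates and normal limits, are deduced from it. All our references to MMNV are to the manuscript dated March 14, 2020.

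The proof in MMNV follows Lee et al. (2015), and we know of no other proof for model (1.1). It collects the equations and constraints into a six-component operator. It treats injectivity and surjectivity of the Fréchet derivative separately, invokes the bounded inverse theorem, and transfers invertibility to an empirical derivative at a random point. It then applies the Newton–Kantorovich theorem.

We make two contributions.

(i) We prove Theorem 1 without that apparatus. The multipliers in the equations can be computed explicitly. Once they are removed, the relative errors $u=(u_1,u_2,u_3)$ satisfy
$$u=L\big(s-u_1u_2-u_1u_3-u_2u_3-u_1u_2u_3\big).$$
Here $s$ is the relative error of the rescaled pilot, and the deterministic map $L$ returns the components of an additive least squares fit. Two difference identities lead to a supremum norm bound for $L$, and the right-hand side is then a contraction. The only tools from functional analysis are the projection theorem and the contraction principle.

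(ii) We derive the rates and limit laws from the same map $L$, with the kernel calculations included. This reveals a case in which Theorem 2 of MMNV needs correction.

Several ingredients come from earlier work. The view of smooth backfitting as a projection is due to Mammen et al. (1999). Hiabu et al. (2022) use it to simplify the theory of additive regression, obtaining closedness of the additive space from Hilbert–Schmidt operators. Our Lemma 1 is an inequality of the kind that Stone (1985) proved on a cube. Closedness of sums of ridge functions on planar domains is known in much greater generality (Petersen et al., 1979; Boman, 1984), and removing a ridge function by differencing is a classical device (see, e.g., Buhmann and Pinkus, 1999).

The closest argument we know is that of Carlier and Laborde (2020) for the multi-marginal Schrödinger system on a product space. They use the Fredholm alternative and the inverse function theorem. Our passage from $L^2$ to uniform bounds and our convexity argument for uniqueness have direct counterparts there. Their result does not cover (1.1), where the third coordinate is the sum of the other two and its marginal density may tend to zero. Our proof needs no compact operators and assumes none of the results just cited.

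Sections 2 and 3 describe the model and the estimator, and Section 4 states the results. The proof of the main theorem is Section A.1 of the appendix.

## 2 The model

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with density (1.1) on
$$\mathcal I=\{(x,y)\in[0,1]^2:c\le x+y\le1\},\qquad 0\le c<1.$$
This is the triangle if $c=0$ and a trapezium otherwise. As in MMNV, estimation takes place on
$$\mathcal S=\mathcal I\cap[0,a]^2,\qquad a=1-\delta,$$
for a small fixed $\delta>0$. Throughout, "small" means only that $\delta<\min\{1/2,1-c\}$.

The coordinates $\pi_1=x$, $\pi_2=y$ and $\pi_3=x+y$ are considered on $\mathcal S_1=\mathcal S_2=[0,a]$ and $\mathcal S_3=[c,1]\setminus\{0\}$. We omit the value $x+y=0$ because the estimating equation there reads $0=0$. A function on $\mathcal S_j$ is also regarded as a function on $\mathcal S$, through $\pi_j$. All functions are Borel measurable, and $\|\cdot\|_\infty$ denotes the supremum over all points. We assume:

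**(C1)** The factors $f_1,f_2,f_3$ are bounded away from zero and infinity, and $\int_0^af_1=\int_0^af_2=1$. The factor $f_3$ is constant on $\mathcal B=[1-\kappa^*,1]$ for a known $\kappa^*\in(0,1-c]$.

MMNV also assume that $f_1$ and $f_2$ are differentiable. We do not need this for Theorem 1.

## 3 Estimation method

We call the segment $\mathcal S\cap\{\pi_j=w\}$ a *fibre*. For a function $g$ on $\mathcal S$, extended by zero, define the fibre integrals
$$M_1g(x)=\int g(x,y)\,dy,\qquad M_2g(y)=\int g(x,y)\,dx,$$
$$M_3g(z)=\begin{cases}\displaystyle\int g(x,z-x)\,dx,&z\notin\mathcal B,\\[2mm] \displaystyle\frac1{\kappa^*}\int_{\mathcal B}\int g(x,t-x)\,dx\,dt,&z\in\mathcal B.\end{cases}$$
Put $m_j=M_jf$. Horizontal and vertical fibres have length at least $\min\{\delta,a-c\}$. On the fibre $x+y=z$, the variable $x$ runs through an interval of length $\min\{z,2a-z\}\ge(1-2\delta)z$. Hence, for some constant $C$,
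$$C^{-1}\le m_1,m_2\le C,\qquad C^{-1}z\le m_3(z)\le C,\tag{3.1}$$
and $m_3$ is a positive constant on $\mathcal B$.

Let $\hat f$ be a pilot estimator of $f$. Put $\vartheta=\int_{\mathcal S}f$ and $\hat\vartheta=n^{-1}\sum_i1(Z_i\in\mathcal S)$. The estimator of MMNV consists of numbers $\hat\phi_j$ and functions $\hat f_j$, with $\hat f_3$ constant on $\mathcal B$, such that
$$\begin{gathered}M_j(\hat f_1\hat f_2\hat f_3)=\hat\phi_jM_j\hat f\quad\text{on }\mathcal S_j\quad(j=1,2,3),\\ \int_0^a\hat f_1=\int_0^a\hat f_2=1,\qquad\int_{\mathcal S}\hat f_1\hat f_2\hat f_3=\hat\vartheta.\end{gathered}\tag{3.2}$$
This is their equation (5.2), written out.

Theorem 1 allows any uniformly consistent pilot. Theorems 2 and 3 concern the local linear pilot of Nielsen (1999). Given a kernel $K$ and bandwidths $h_1,h_2$, write $K_b=b^{-1}K(\cdot/b)$. For $t\in\mathbb R^2$, put $\mathbf K(t)=K_{h_1}(t_1)K_{h_2}(t_2)$ and $\psi(t)=(1,t_1/h_1,t_2/h_2)^\top$. The local linear pilot is
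$$\hat f(p)=\frac1n\sum_{i=1}^n\omega(p,Z_i),\qquad\omega(p,q)=(1,0,0)A(p)^{-1}(\psi\mathbf K)(q-p)\,1_{\mathcal S}(q),\tag{3.3}$$
where $A(p)=\int_{\mathcal S}(\psi\psi^\top\mathbf K)(q-p)\,dq$.

## 4 Theoretical results

For a triple $v=(v_1,v_2,v_3)$, write $v_+(x,y)=v_1(x)+v_2(y)+v_3(x+y)$. The linearized estimator is $\bar\phi_j=1+d_j$, $\bar f_j=f_j(1+v_j)$, where $v_3$ is constant on $\mathcal B$ and
$$\begin{gathered}M_j(fv_+)=d_jm_j+M_j(\hat f-f)\quad\text{on }\mathcal S_j\quad(j=1,2,3),\\ \int_0^af_1v_1=\int_0^af_2v_2=\int_{\mathcal S}fv_+=0.\end{gathered}\tag{4.1}$$
This is equation (5.6) of MMNV. We show in Section A.1 that it has exactly one square integrable solution whenever $\hat f$ is bounded.

**Theorem 1.** *Assume (C1), and let $\hat f$ be any estimator with $\sup_{\mathcal S}|\hat f-f|=O_p(\varepsilon_n)$, where $\varepsilon_n\to0$. With probability tending to one, (3.2) has exactly one solution whose factors are positive and bounded away from zero and infinity. For $j=1,2,3$, it satisfies*
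$$|\hat\phi_j-\bar\phi_j|=O_p(\varepsilon_n^2+n^{-1/2}),\qquad\sup_{\mathcal S_j}|\hat f_j-\bar f_j|=O_p(\varepsilon_n^2+n^{-1/2}).$$

This is Theorem 1 of MMNV, with a uniqueness statement added. The next two results concern this solution, under their smoothing assumptions:

**(C2)** The density $f$ is twice continuously differentiable on $\mathcal S$. The pilot is (3.3), where $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$ and $n^{1/5}h_j\to c_j>0$ for $j=1,2$.

**Theorem 2.** *Assume (C1) and (C2), and put $\tau_n=n^{-2/5}\sqrt{\log n}$.*

*(i) We have $\sup_{\mathcal S_j}|\hat f_j-f_j|=O_p(\tau_n)$ for $j=1,2$. The same holds for $j=3$ if $c>0$ or $\kappa^*=1$.*

*(ii) If $c=0$ and $\kappa^*<1$, then*
$$\sup_{z\in\mathcal S_3}\sqrt z\,|\hat f_3(z)-f_3(z)|=O_p(\tau_n),\qquad\text{whereas}\qquad\tau_n^{-1}\sup_{\mathcal S_3}|\hat f_3-f_3|\xrightarrow{p}\infty.$$

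Theorem 2 of MMNV asserts the unweighted rate in case (ii) as well. It fails there because the diagonal fibres shrink to a point at the origin, so averaging along them no longer reduces the variance. An example is the density proportional to $1+\max\{1/2-x-y,0\}^3$ on the triangle. The same corner affects their Lemma 1(ii): their derivative maps the direction $v_3=1_{(0,t]}$ to an element of supremum norm $O(t)$, so its inverse cannot be bounded in that norm. Our proof avoids this by working with fibre averages rather than fibre integrals.

To state the limit law, let $\beta=(\beta_1,\beta_2,\beta_3)$ be the solution $v$ of (4.1) with $\hat f-f$ replaced by
$$f^B=\frac12\int t^2K(t)\,dt\;\big(c_1^2\,\partial_x^2f+c_2^2\,\partial_y^2f\big).$$
This is the normalization of Lee et al. (2015). The extra factor $n^{-2/5}$ in (5.8) of MMNV is a misprint, since the limit cannot depend on $n$. Further, put
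$$\sigma_j^2(w)=\frac{\int K^2}{c_jm_j(w)}\quad(j=1,2),\qquad\sigma_3^2(w)=\frac{1(w\notin\mathcal B)}{c_2m_3(w)}\int(K*K)(t)\,(K*K)(c_1t/c_2)\,dt.$$

**Theorem 3.** *Assume (C1) and (C2). For $j=1,2,3$ and each fixed interior point $w$ of $\mathcal S_j$,*
$$n^{2/5}\,\frac{\hat f_j(w)-f_j(w)}{f_j(w)}\xrightarrow{d}N\big(\beta_j(w),\sigma_j^2(w)\big).$$

## 5 Conclusion

Under (C1), the linearization theorem reduces to a deterministic fact: the components of the additive least squares fit to a bounded function are bounded by a constant times its supremum. The interval on which the calendar effect is constant, which MMNV introduced for identification and forecasting, gives a direct proof of this fact. Under (C2), the same projection yields the rates and limit laws. As in the theory of MMNV, $\kappa^*$ is known throughout, and the results concern the solution of (3.2) rather than the convergence of the backfitting algorithm.

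## A Technical appendix

Constants $C$ may change from line to line and never depend on $n$. Probabilities are outer probabilities where necessary. We fix
$$\ell=\tfrac14\min\{\delta,\ \kappa^*,\ a-c,\ a-\delta\}>0.$$

### A.1 Proof of Theorem 1

Give $L^2(\mathcal S)$ the inner product $\langle g,g'\rangle=\int_{\mathcal S}gg'f$. Its norm $\|\cdot\|$ is equivalent to the usual one. Let $H_j$ be the closed subspace of functions of $\pi_j$, required to be constant on $\mathcal B$ when $j=3$. By Fubini's theorem,
$$\int_{\mathcal S}g\,u_j=\int_{\mathcal S_j}(M_jg)\,u_j\qquad(u_j\in H_j).\tag{A.1}$$
Thus $\|u_j\|^2=\int_{\mathcal S_j}u_j^2m_j$. Moreover, the orthogonal projections onto $H_j$ and onto the constants are the weighted averages
$$P_jg=M_j(fg)/m_j,\qquad P_0g=\vartheta^{-1}\int_{\mathcal S}fg.$$
Let $\mathcal H$ be the space of triples $u\in H_1\times H_2\times H_3$ with $\int_0^af_1u_1=\int_0^af_2u_2=0$. Write $\|u\|_\infty=\max_j\|u_j\|_\infty$ and
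$$\nu(g)=\max_{1\le j\le3}\|m_j^{1/2}P_jg\|_\infty\le C\|g\|_\infty.$$

**Lemma 1.** *Every $u\in\mathcal H$ satisfies $\|u_1\|+\|u_2\|+\|u_3\|\le C\|u_+\|$.*

**Lemma 2.** *For each bounded $g$, there is exactly one triple $u=Lg$ in $\mathcal H$ such that $P_ju_+=P_jg$ everywhere on $\mathcal S_j$ for $j=1,2,3$. The map $L$ is linear, and*
$$\|u_j\|\le C\|g\|,\qquad\|u_j-P_jg\|_\infty\le C\nu(g).$$
*In particular, $\|Lg\|_\infty\le\Lambda\|g\|_\infty$ for a constant $\Lambda\ge1$.*

We first deduce the theorem and then prove the lemmas. Put $r=(\hat f-f)/f$ and $\eta_n=\varepsilon_n^2+n^{-1/2}$.

*The linear system.* Integrating the $j$th equation in (4.1) gives $d_j=-P_0r$. That equation then becomes $P_jv_+=P_j(r-P_0r)$, which in turn implies $\int_{\mathcal S}fv_+=0$. By Lemma 2, the unique solution is
$$\bar\phi_j=1-P_0r,\qquad v=L(r-P_0r).\tag{A.2}$$

*The nonlinear system.* Integrating the equations in (3.2) shows that all three multipliers must equal
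$$\hat\phi=\frac{\hat\vartheta}{\int_{\mathcal S}\hat f}=\frac{\hat\vartheta/\vartheta}{1+P_0r}.$$
With this choice, the last constraint in (3.2) follows from the equations. Put $s=\hat\phi(1+r)-1$. Since $\|r\|_\infty=O_p(\varepsilon_n)$ and $\hat\vartheta-\vartheta=O_p(n^{-1/2})$,
$$\hat\phi=1-P_0r+O_p(\eta_n),\qquad\|s-(r-P_0r)\|_\infty=O_p(\eta_n).\tag{A.3}$$
The first relation is the claim about the multipliers.

Now write $\hat f_j=f_j(1+u_j)$ with bounded $u_j$. The remaining constraints say that $u\in\mathcal H$. Also,
$$\hat f_1\hat f_2\hat f_3=f\,\{1+u_++Q(u)\},\qquad Q(u)=u_1u_2+u_1u_3+u_2u_3+u_1u_2u_3.$$
The equations therefore read $P_ju_+=P_j\{s-Q(u)\}$, that is,
$$u=L\{s-Q(u)\}.\tag{A.4}$$

Let $\rho=2\Lambda\|s\|_\infty=O_p(\varepsilon_n+n^{-1/2})$. With probability tending to one, $18\Lambda\rho\le1$. On the complete metric space $\{u\in\mathcal H:\|u\|_\infty\le\rho\}$ we then have
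$$\|Q(u)\|_\infty\le4\rho^2,\qquad\|Q(u)-Q(u')\|_\infty\le9\rho\,\|u-u'\|_\infty.$$
So the right-hand side of (A.4) has norm at most $\rho/2+4\Lambda\rho^2\le\rho$ and Lipschitz constant at most $1/2$. It has a fixed point $u$, which solves (3.2) and satisfies $|u_j|\le1/18$. By (A.2)–(A.4),
$$\|u-v\|_\infty\le\Lambda\|s-(r-P_0r)\|_\infty+4\Lambda\rho^2=O_p(\eta_n).$$
As $\hat f_j-\bar f_j=f_j(u_j-v_j)$, this proves everything asserted in Theorem 1 of MMNV.

*Uniqueness.* Let $g_1,g_2,g_3$ be another solution with bounded logarithms, and put $G=g_1g_2g_3$ and $F=\hat f_1\hat f_2\hat f_3$. The multipliers agree, so $M_j(G-F)=0$ for all $j$. By (A.1), $\int_{\mathcal S}(G-F)\log(G/F)=0$, whence $G=F$ almost everywhere. Apply Lemma 1 to the functions $\log(g_j/\hat f_j)$, after moving constants into the third. It shows that each ratio $g_j/\hat f_j$ is almost everywhere constant, and the constraints make these constants one. Finally, $g_j=\hat\phi M_j\hat f/M_j(\prod_{k\ne j}g_k)$ gives equality everywhere. ∎

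**Proof of Lemma 1.** Write $\Delta_tu_j(w)=u_j(w)-u_j(w-t)$. For $0<t\le\ell$ we have
$$\Delta_tu_1(x)=u_+(x,y)-u_+(x-t,y)\tag{A.5}$$
when $x\in[\delta,a]$ and $y\in[1-x-\ell,1-x]$, and
$$\Delta_tu_1(x)=u_+(x,y-t)-u_+(x-t,y)+\Delta_tu_2(y)\tag{A.6}$$
when $x\in[t,\delta]$ and $y\in[a-\ell,a]$. All the points lie in $\mathcal S$ by the choice of $\ell$. The function $u_3$ cancels in (A.5) because both calendar times lie in $\mathcal B$, and in (A.6) because they are equal.

Square (A.5) and integrate over the stated range. This gives $\int_\delta^a(\Delta_tu_1)^2\le C\|u_+\|^2$, and by symmetry the same bound holds for $u_2$. Now square and integrate (A.6), using $[a-\ell,a]\subset[\delta,a]$. Together the two bounds give
$$\int_t^a(\Delta_tu_1)^2\le C\|u_+\|^2,$$
with $C$ independent of $t$. This extends to all $t\le a$ by splitting an increment into $\lceil1/\ell\rceil$ equal steps. Since $u_1$ has mean zero under the probability density $f_1$,
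$$\int_0^au_1^2f_1=\frac12\int_0^a\!\!\int_0^a\{u_1(x)-u_1(x')\}^2f_1(x)f_1(x')\,dx\,dx'\le C\int_0^a\!\!\int_t^a(\Delta_tu_1)^2\,dx\,dt\le C\|u_+\|^2.$$
This bounds $\|u_1\|$. The same argument bounds $\|u_2\|$, and $u_3=u_+-u_1-u_2$. ∎

**Proof of Lemma 2.** By Lemma 1, the map $u\mapsto u_+$ on $\mathcal H$ is injective and has closed range. The range is $H_1+H_2+H_3$, because constants can be moved into $u_3$. By the projection theorem, there is a unique $u\in\mathcal H$, up to null sets, such that $g-u_+$ is orthogonal to every $H_j$. It depends linearly on $g$. The orthogonality means that, almost everywhere,
$$u_j=P_jg-\sum_{k\ne j}P_ju_k\qquad(j=1,2,3).\tag{A.7}$$
Since $\|u_+\|^2=\langle g,u_+\rangle=\sum_j\langle P_jg,u_j\rangle$, Lemma 1 gives
$$\sum_j\|u_j\|\le C\max_j\|P_jg\|\le C\min\{\|g\|,\nu(g)\}.$$

For $k\ne j$, the coordinate $\pi_k$ can serve as the variable of integration on each fibre of $\pi_j$. Hence
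$$P_j|u_k|\le Cm_j^{-1}\int_{\mathcal S_k}|u_k(w)|\,dw.\tag{A.8}$$
Write $\nu=\nu(g)$. We use (3.1) and (A.7) in three steps.

1. For $k=1,2$, Jensen's inequality and (A.8) applied to $u_k^2$ give $|P_3u_k|\le C\nu m_3^{-1/2}$. So $|u_3(z)|\le C\nu z^{-1/2}$ almost everywhere. Consequently $\int_{\mathcal S_k}|u_k|\le C\nu$ for all three $k$.
2. For $j=1,2$ and $k\ne j$, (A.8) now gives $|P_ju_k|\le C\nu$. So $|u_1|,|u_2|\le C\nu$ almost everywhere.
3. As $P_3$ is an average, $|P_3u_k|\le C\nu$ for $k=1,2$.

Thus the sum in (A.7) is bounded by $C\nu$ at every point. By (A.8), it is unaffected by changes to the $u_k$ on null sets. The right-hand side of (A.7) therefore defines the unique version of $u$ that satisfies the equations everywhere, and this version obeys the stated bounds. ∎

### A.2 Proof of Theorem 2

Put $h=n^{-1/5}$ and split $r=b_n+\xi$, where $b_n=(\mathbb E\hat f-f)/f$ and $\xi=(\hat f-\mathbb E\hat f)/f$. The following lemma collects standard facts about the pilot. It is proved at the end of this subsection.

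**Lemma 3.** *Under (C1) and (C2), the following hold for large $n$.*

*(i) We have $|\omega(p,q)|\le Ch^{-2}1(|p-q|\le Ch)$. If $p\in\mathcal S$ is at distance at least $Ch$ from $\partial\mathcal S$, then $\omega(p,q)=\mathbf K(q-p)$.*

*(ii) We have $\|b_n\|_\infty\le Ch^2$, and $h^{-2}b_n\to f^B/f$ at every interior point of $\mathcal S$.*

*(iii) The segment averages $\Xi(p,p')=\int_0^1(\hat f-\mathbb E\hat f)(p+t(p'-p))\,dt$ satisfy*
$$\sup_{p,p'\in\mathcal S}(h+|p-p'|)^{1/2}\,|\Xi(p,p')|=O_p(\tau_n).$$

Taking $p=p'$ shows that Theorem 1 applies with $\varepsilon_n=n^{-3/10}\sqrt{\log n}$. Hence, uniformly on $\mathcal S_j$,
$$(\hat f_j-f_j)/f_j=[L(r-P_0r)]_j+O_p(n^{-1/2}).\tag{A.9}$$
Next take $p,p'$ to be the endpoints of a fibre of length $\lambda$. The integral of $\hat f-f$ along it is $\sqrt\lambda\,O_p(\tau_n)$, uniformly over all fibres, while the integral of $f$ is at least $\lambda/C$. Since $m_3$ is a positive constant on $\mathcal B$, it follows that $\nu(r)=O_p(\tau_n)$. Also $|P_0r|\le C\|P_1r\|\le C\nu(r)$. Lemma 2 and (A.9) now give, uniformly on $\mathcal S_j$,
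$$(\hat f_j-f_j)/f_j=P_jr+O_p(\tau_n).\tag{A.10}$$
Therefore $\sup_{\mathcal S_j}m_j^{1/2}|\hat f_j-f_j|=O_p(\tau_n)$. By (3.1), and because $m_3$ is constant when $\kappa^*=1$, this proves all the upper bounds.

Now let $c=0$ and $\kappa^*<1$. The function $r$ is continuous, so $P_3r(z)\to r(0,0)$ as $z\downarrow0$. By (A.10),
$$\sup_{\mathcal S_3}|\hat f_3/f_3-1|\ge|r(0,0)|-O_p(\tau_n).$$
For large $n$, a change of scale gives $\omega((0,0),q)=(h_1h_2)^{-1}K^\circ(q_1/h_1,q_2/h_2)$. Here $K^\circ$ is a fixed bounded function, supported on $[0,1]^2$, with integral one. Thus $n^{3/10}\xi(0,0)$ is a sum of independent centred terms of size $O(n^{-3/10})$. Its variance tends to
$$\frac{\int(K^\circ)^2}{c_1c_2f(0,0)}>0.$$
By Lindeberg's theorem and Lemma 3(ii), $n^{3/10}r(0,0)$ has a nondegenerate normal limit. Since $n^{3/10}\tau_n\to0$, the divergence follows. ∎

**Proof of Lemma 3.** (i) Every $p=(x,y)\in\mathcal S$ is a vertex of an axis-parallel square of side $\ell$ contained in $\mathcal S$. If $x+y\le c+2\ell$, take the square above and to the right of $p$. Otherwise, take the square below and to the left if $x,y\ge\ell$, below and to the right if $x<\ell$, and above and to the left if $y<\ell$.

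Consequently, for $h_1,h_2\le\ell$, the matrix $A(p)$ dominates one of the four fixed positive definite matrices
$$\int_{[0,1]^2}(1,\pm t_1,\pm t_2)^\top(1,\pm t_1,\pm t_2)\,K(t_1)K(t_2)\,dt.$$
So $A(p)^{-1}$ is uniformly bounded, which gives the bound on $\omega$. Away from the boundary, $A(p)$ is diagonal with first entry one, which gives the second claim.

(ii) By the definition of $A$, we have $\int\omega(p,q)g(q)\,dq=g(p)$ for every affine $g$. Hence
$$\mathbb E\hat f(p)-f(p)=\int\omega(p,q)\{f(q)-f(p)-\nabla f(p)^\top(q-p)\}\,dq.$$
Both claims follow from (i) and Taylor's formula on the convex set $\mathcal S$.

(iii) The variable $\Xi(p,p')$ is the centred sample mean of $V_i=\int_0^1\omega(p+t(p'-p),Z_i)\,dt$. By (i),
$$|V_i|\le D:=\frac{C}{h(h+|p-p'|)},\qquad\mathbb E|V_i|\le C,\qquad\operatorname{Var}V_i\le CD.$$
Bernstein's inequality gives $\mathbb P(|\Xi|>t)\le2\exp\{-nt^2/(CD)\}$ for $0<t\le1$. Take $t=C'\sqrt{D\log n/n}$, which tends to zero uniformly and is a constant multiple of $\tau_n(h+|p-p'|)^{-1/2}$. For $C'$ large, the probability is at most $2n^{-9}$. A union bound proves the claim on an $n^{-2}$-net of $\mathcal S\times\mathcal S$ with $O(n^8)$ points.

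The functions $\psi\mathbf K$ and $\psi\psi^\top\mathbf K$ are $Ch^{-3}$-Lipschitz, with supports of area $O(h^2)$. So $A$ and $A^{-1}$ are $Ch^{-1}$-Lipschitz, and $\omega(\cdot,q)$ and $\Xi$ are $Ch^{-3}$-Lipschitz. Passing to the nearest net point therefore changes $\Xi$ by $o(\tau_n)$ and the weight by a bounded factor. ∎

### A.3 Proof of Theorem 3

Fix $j$ and $w$. Constants may now depend on $w$. For bounded $g$, put $T(g)=[L(g-P_0g)]_j(w)$, so that $\beta_j(w)=T(f^B/f)$. By (A.9), it suffices to find the limit law of $h^{-2}T(r)$.

*Reduction to one fibre.* With $u=L(g-P_0g)$, equation (A.7) reads
$$T(g)=P_jg(w)-P_0g-\sum_{k\ne j}P_ju_k(w).$$
Each term in the sum is at most $C\|u_k\|\le C\|g\|$ in absolute value. For $k=1,2$, this follows from (A.8). For $k=3$, the fibre involves only calendar times $z\ge w>0$, where $m_3\ge w/C$, so the same argument applies. If $j=3$ and $w\in\mathcal B$, then also $|P_3g(w)|\le C\|g\|$. In that case put $T_0=0$, and otherwise put $T_0(g)=P_jg(w)$. By the Riesz representation theorem,
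$$T(g)=T_0(g)+\langle\gamma,g\rangle\tag{A.11}$$
for some $\gamma\in L^2(\mathcal S)$ that does not depend on $n$.

*The bias.* As $w$ is an interior point, its fibre lies in the interior of $\mathcal S$ apart from the two endpoints. Lemma 3(ii), (A.11) and dominated convergence give $h^{-2}T(b_n)\to\beta_j(w)$.

*The negligible term.* The variable $\langle\gamma,\xi\rangle$ is the centred sample mean of $U(Z_i)$, where $U(q)=\int_{\mathcal S}\gamma(p)\omega(p,q)\,dp$. Lemma 3(i) and the Cauchy–Schwarz inequality give
$$U(q)^2\le C\int_{\mathcal S}\gamma(p)^2|\omega(p,q)|\,dp,\qquad\text{so}\qquad\mathbb EU(Z_1)^2\le C\|\gamma\|^2.$$
Thus $\langle\gamma,\xi\rangle=O_p(n^{-1/2})=o_p(h^2)$. This finishes the proof when $j=3$ and $w\in\mathcal B$.

*The leading term.* In all other cases, $m_j(w)T_0(\xi)$ is the centred sample mean of $V(Z_i)$, where $V(q)=M_j[\omega(\cdot,q)](w)$. By Lemma 3(i), $|V|\le C/h$ and $\mathbb E|V(Z_1)|\le C$.

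The line $\{\pi_j=w\}$ meets the interior of the convex polygon $\mathcal S$. So the distance of a point on this line from $\partial\mathcal S$ is at least a constant times its distance from the nearer endpoint of the fibre. For $q\in\mathcal S$ outside two discs of radius $Ch$ around these endpoints, Lemma 3(i) therefore gives
$$V(q)=K^{(j)}(\pi_j(q)-w),\qquad K^{(1)}=K_{h_1},\quad K^{(2)}=K_{h_2},\quad K^{(3)}=K_{h_1}*K_{h_2}.$$
Both sides are $O(h^{-1})$, so the discs contribute $O(1)$ to their second moments. Since $m_j$ is continuous at $w$,
$$h\operatorname{Var}V(Z_1)=h\int K^{(j)}(t-w)^2m_j(t)\,dt+O(h)\longrightarrow m_j(w)^2\sigma_j^2(w).$$
For $j=3$, we have used the symmetry of $K$ to write
$$\int(K_{h_1}*K_{h_2})^2=\int(K_{h_1}*K_{h_1})(K_{h_2}*K_{h_2})=\frac1{h_2}\int(K*K)(t)\,(K*K)(h_1t/h_2)\,dt.$$

As $h^{-4}n^{-1}=h$, the variance of $h^{-2}T_0(\xi)$ tends to $\sigma_j^2(w)$. Its independent centred summands are uniformly $O(n^{-2/5})$, so Lindeberg's theorem completes the proof. ∎
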